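# A Gap Theorem for Value Functions in Stochastic Optimal Control With Coherent Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the threshold recursion of Chow and Pavone for risk-constrained control extends beyond time-consistent risk measures. We fix a finite scenario tree and a coherent risk measure, and consider deterministic policies and bounded costs. We count the bits that a backward recursion must record about a tail subproblem to preserve both cost and constraint within $\varepsilon$, in the worst case over tails with arbitrarily many controls. First, we prove a dichotomy at every nonterminal node that the risk measure does not ignore. If the risk measure decomposes there, the answer is $\Theta(\varepsilon^{-1})$, and the threshold value function is an optimal encoding. Otherwise, every encoding needs $\Omega(\varepsilon^{-3/2})$ bits. Second, we show that there is no other gap. At a node containing $m\ge2$ scenarios, and at most half of all scenarios, the possible exponents are exactly $1$ and the numbers in $[3/2,m]$. Finally, we show that the static mean-semideviation of order $p$, with weight in $(0,1)$, has exponent $1+\min(m-1,2)/\min(p,2)$ whenever at least two scenarios pass through the node and at least two do not.

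## I. Introduction

Dynamic programming replaces the future of a decision problem by a summary, the value function, which is computed without looking at the past. In a constrained problem the summary must also describe how cost can be traded against the constraint. For an expectation constraint, it is enough to make the constraint threshold an argument of the value function [2]. Chow and Pavone [1] proved that one threshold also suffices for time-consistent Markov risk constraints, and they later studied the discretization of this threshold [3]. They proposed the comparison of time-consistent and time-inconsistent constraints as a direction for further work.

Time consistency is a strong hypothesis. It forces a nested form [4], which is essentially incompatible with dependence on the law of the total cost alone [5], [6]. Static constraints are therefore handled by other devices. Average value at risk and spectral risk measures can be reduced to expectations with auxiliary variables [7]–[9]. Certain recursions based on risk levels have been shown to fail [10], [11]. These negative results concern particular recursions, so they leave room for a different value function that is as small as the one in [1]. Lower bounds on numbers of real parameters are known for statistical elicitation [12] and for continuous state encoders in a model of changing ambiguity [13]. We know of no earlier lower bound that covers all encodings of a risk-constrained tail subproblem.

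We obtain such a bound by measuring summaries in bits, in the spirit of metric entropy [14]. The setting is a fixed finite scenario tree with deterministic policies, bounded costs, and finite control sets of unrestricted size. We make three contributions. First, we show that time consistency is necessary for a summary as small as that of [1]: every other coherent risk measure needs $\Omega(\varepsilon^{-3/2})$ bits at some node, instead of $O(\varepsilon^{-1})$. No law invariance or smoothness is assumed. Second, for nodes containing at most half of the scenarios, we find all exponents that can occur. In particular, $3/2$ cannot be improved. Third, we compute the exponent of the mean-semideviation, the running example of [1], when it is applied statically with weight in $(0,1)$ and the node and its complement each contain at least two scenarios. The bounds in the last two results match up to a factor $\log^2(1/\varepsilon)$.

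Section II recalls the necessary background, and Section III defines the size of a summary. Section IV proves the three results. Section V derives a converse to the recursion of [1] and gives an example. Section VI lists open questions.

## II. Preliminaries

### A. Controlled systems on scenario trees

Let $\Omega$ be the set of scenarios of a finite tree of depth $N$, with $n=|\Omega|$ and probabilities $P(\omega)>0$. We identify a node with the set $A\subseteq\Omega$ of scenarios passing through it.

A system evolves according to $x_{k+1}=f_k(x_k,u_k,w_k)$, where $w_k$ is the branch taken at stage $k$. States and controls range over finite sets, and the state records the current node. There are objective costs and constraint costs, and both may include a terminal term. Policies are deterministic and may depend on the history. A policy $\pi$ has an expected total objective cost $J^\pi$ and a total constraint cost $Z^\pi\in\mathbb R^\Omega$.

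Any finite-horizon, finite Markov decision process can be written in this form for a suitable tree. We keep the tree fixed and let the dynamics and costs vary.

### B. Coherent and time-consistent risk measures

A map $\rho:\mathbb R^\Omega\to\mathbb R$ is *coherent* if it is convex, monotone and positively homogeneous, and satisfies $\rho(Z+s\mathbf 1)=\rho(Z)+s$. Such a map is $1$-Lipschitz for $\|\cdot\|_\infty$. Following [1], [4], we call $\rho$ *time-consistent* if it is the backward composition of coherent one-step risk measures, one at each nonterminal node.

Given a node $A$, write $m=|A|$ and $Z=(Y,z)$, with $Y\in\mathbb R^A$ and $z\in\mathbb R^{\Omega\setminus A}$.

**Definition II.1 (Decomposability).** The measure $\rho$ *decomposes at* $A$ if there is a coherent $\rho_A:\mathbb R^A\to\mathbb R$ such that
$$\rho(Y,z)=\rho(\rho_A(Y)\mathbf 1,z)\qquad\text{for all }Y,z. \tag{1}$$

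A coherent measure is time-consistent if and only if it decomposes at every node. In one direction, take for $\rho_A$ the composition below $A$. In the other, define the one-step measure at $A$ by restricting $\rho_A$ to vectors that are constant on each child of $A$, and apply (1) from the leaves to the root.

We call $A$ *relevant* if $\rho(\mathbf 1_A)>0$. If $\rho(\mathbf 1_A)=0$, subadditivity and monotonicity show that $\rho$ does not depend on $Y$, so (1) holds trivially.

**Example II.2.** For $p\in[1,\infty)$ we use two measures of the form $\rho(Z)=\mathbb EZ+\lambda D(Z)$.

(a) The *mean-semideviation* has $D(Z)^p=\mathbb E(Z-\mathbb EZ)_+^p$. It is coherent for $0\le\lambda\le1$ [4]. We take $0<\lambda<1$.

(b) The *mean-difference measure*, on $n$ equally likely scenarios, has $D(Z)^p=n^{-2}\sum_{\omega,\omega'}(Z_\omega-Z_{\omega'})_+^p$. Adding $\Delta\ge0$ to $Z$ raises the mean by at least $\|\Delta\|_\infty/n$ and changes $D$ by at most $\|\Delta\|_\infty$. Hence the measure is coherent for $0\le\lambda\le1/n$. We take $\lambda=1/(2n)$.

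In both cases $D$ is positive on nonconstant vectors. Moreover, $\rho$ is a proper mixture of the mean and a coherent measure, so there is $\kappa>0$ with
$$\rho(Y+s\mathbf 1,z)\ge\rho(Y,z)+\kappa s\qquad(s\ge0). \tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm of a vector. Implicit constants may depend on the tree and on $\rho$, but not on $\varepsilon$ or on the system.

## III. Problem Statement

We consider the problem of [1] with an arbitrary coherent risk measure.

> **Problem $\mathcal{OPT}$.** Given $r\in\mathbb R$, minimize $J^\pi$ subject to $\rho(Z^\pi)\le r$.

Fix a nonterminal node $A$ and a state $x$ at that node. The *tail* is the subsystem that starts at $x$, and the *head* is the rest of the system. By duplicating states, we may assume that the tail is entered only through $x$.

Each tail policy has an *outcome* $(c,Y)$, consisting of its conditional expected objective cost and its vector of total constraint costs. We normalize $c\in[-1,1]$ and $Y\in[-1,1]^A$, and identify a tail with its set $T$ of outcomes. Every nonempty finite set of outcomes is a tail: give $x$ one control per outcome, record the choice in the state, and charge $Y$ as a terminal cost.

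A head policy that reaches $x$ determines an expected objective cost $c_0$, a constraint cost $s$ accumulated before $x$, and total constraint costs $z$ outside $A$. We normalize $|s|\le1$ and $\|z\|_\infty\le1$. Combined with the outcome $(c,Y)$, it gives
$$J^\pi=c_0+P(A)c,\qquad \rho(Z^\pi)=s+\rho(Y,z-s\mathbf 1). \tag{3}$$
Every such triple $(c_0,s,z)$ is realized by a head without decisions. Policies that do not reach $x$ are unaffected by the tail.

Let $V(H,T,r)$ be the value of $\mathcal{OPT}$ for head $H$ and tail $T$. It equals $+\infty$ if the problem is infeasible.

**Definition III.1 (Summary size).** Two tails $T,T'$ are *$\varepsilon$-equivalent* if
$$V(H,T',r+\varepsilon)\le V(H,T,r)+\varepsilon\qquad\text{for all }H,r, \tag{4}$$
and the same holds with $T$ and $T'$ exchanged. We let $B(\varepsilon)$ be the least $b$ for which tails can be mapped to $\{0,1\}^b$ so that tails with the same image are $\varepsilon$-equivalent. The *exponent* of $\rho$ at $A$ is $\lim_{\varepsilon\to0}\log B(\varepsilon)/\log(1/\varepsilon)$, when the limit exists.

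To interpret the definition, suppose that an algorithm turns the tail into a bit string without seeing the head. From this string and the head, it then computes $\hat V$ with
$$V(H,T,r+\varepsilon)-\varepsilon\le\hat V(r)\le V(H,T,r-\varepsilon)+\varepsilon .$$
Tails with the same string are $2\varepsilon$-equivalent. The algorithm therefore needs $B(2\varepsilon)$ bits, whatever its state variables and running time. Our problem is to determine the growth of $B$.

## IV. The Size of Value Functions Under Coherent Risk Constraints

We first reduce the problem to a packing question. We then prove the gap theorem and show that it is sharp.

### A. Separated families

An outcome $(c',Y')$ *$\varepsilon$-serves* a triple $(c,Y,z)$ if
$$c'\le c+\varepsilon\qquad\text{and}\qquad\rho(Y',z)\le\rho(Y,z)+\varepsilon .$$
By (3), inequality (4) holds whenever every triple in $T\times[-2,2]^{\Omega\setminus A}$ is $\varepsilon$-served by an outcome of $T'$.

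A family of triples $(c^i,Y^i,z^i)$ is *$\varepsilon$-separated* if the outcome of one member never $\varepsilon$-serves another member. Let $M(\varepsilon)$ be the largest size of such a family with all entries in $[-1,1]$. By homogeneity, dividing an $\varepsilon$-separated family by $L$ gives an $(\varepsilon/L)$-separated family. For lower bounds on $M$ it is therefore enough to construct families whose entries are bounded independently of $\varepsilon$.

The next lemma combines three standard arguments: a grid bound for approximate Pareto sets [15], a fooling-set argument [16], and the greedy comparison of domination and independence in directed graphs [17].

**Lemma IV.1 (Summaries and separated families).** We have $M(\varepsilon)=O(\varepsilon^{-m})$, and
$$B(P(A)\varepsilon)\ge M(\varepsilon)-1,\qquad B(10\varepsilon)=O\big(M(\varepsilon)\log^2(1/\varepsilon)\big).$$

*Proof.* Suppose that $Y^i-c^i\mathbf 1$ and $Y^j-c^j\mathbf 1$ lie in the same cube of side $\varepsilon$, and that $c^j\le c^i$. Then $Y^j\le Y^i+\varepsilon\mathbf 1$, so $j$ serves $i$. This proves the first bound.

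Next, take a separated family of size $M=M(\varepsilon)$. Its outcomes are distinct. Let $T\ne T'$ be nonempty sets of these outcomes, say with $(c^i,Y^i)\in T\setminus T'$. Use the head $(0,0,z^i)$ and the threshold $r=\rho(Y^i,z^i)$. Then $V(H,T,r)\le P(A)c^i$. Every outcome of $T'$ that is feasible at threshold $r+\varepsilon$ has cost greater than $c^i+\varepsilon$. Thus no two of these $2^M-1$ tails are $P(A)\varepsilon$-equivalent, which proves the second bound.

For the last bound, round all entries of a tail $T$ toward zero to the grid $\varepsilon\mathbb Z$. The resulting tail $\hat T$ is $\varepsilon$-equivalent to $T$. Form a directed graph whose vertices are the triples $(c,Y,z)$ with $(c,Y)\in\hat T$ and $z$ a grid point of $[-2,2]^{\Omega\setminus A}$. There are $O(\varepsilon^{-n-1})$ vertices. Draw an arc from $j$ to $i$ when the outcome of $j$ $2\varepsilon$-serves $i$, including the case $j=i$.

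After division by $2$, a set with no arcs between distinct vertices is an $\varepsilon$-separated family, so it has at most $M$ elements. By Turán's theorem, any $w$ vertices contain at least $(w^2/M-w)/2$ adjacent pairs. Counting loops, some vertex among them serves at least $w/(2M)$ of them. Applying this repeatedly to the vertices not yet served, we find $O(M\log(1/\varepsilon))$ vertices that serve all vertices.

Let $T^*\subseteq\hat T$ be the set of their outcomes. Rounding $z$ adds at most $2\varepsilon$ to a risk comparison, so $T^*$ is $4\varepsilon$-equivalent to $\hat T$ and $5\varepsilon$-equivalent to $T$. Listing $T^*$ takes $O(M\log^2(1/\varepsilon))$ bits, and tails with the same list are $10\varepsilon$-equivalent. ∎

### B. The gap theorem

**Theorem IV.2 (Gap theorem).** Let $\rho$ be coherent and let $A$ be a relevant nonterminal node.

1. If $\rho$ decomposes at $A$, then $B(\varepsilon)=\Theta(\varepsilon^{-1})$.
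2. Otherwise, $B(\varepsilon)=\Omega(\varepsilon^{-3/2})$.

*Proof.* Step (1) proves the first claim. The remaining steps turn a single failure of decomposability into a large separated family.

*Step (1): the decomposable case.* Consider the value function of [1],
$$V_T(r)=\min\{c:(c,Y)\in T,\ \rho_A(Y)\le r\}. \tag{5}$$
Record $\lceil V_T(r)/\varepsilon\rceil$ for $r\in\varepsilon\mathbb Z\cap[-2,2]$. This is a monotone sequence of $O(1/\varepsilon)$ terms, each with $O(1/\varepsilon)$ possible values including $\infty$. There are $2^{O(1/\varepsilon)}$ such sequences.

Suppose that $T$ and $T'$ have the same sequence, and let $(c,Y)\in T$. Evaluating at the least grid point $r\ge\rho_A(Y)$ gives $(c',Y')\in T'$ with $c'\le c+\varepsilon$ and $\rho_A(Y')\le\rho_A(Y)+\varepsilon$. By (1), this outcome $\varepsilon$-serves $(c,Y,z)$ for every $z$. Hence $B(\varepsilon)=O(1/\varepsilon)$.

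Conversely, $\rho(y\mathbf 1,0)=y\rho(\mathbf 1_A)$ for $y\ge0$. The triples $(-y,y\mathbf 1,0)$, with $y\in[0,1]$ spaced by $2\varepsilon/\rho(\mathbf 1_A)$, are therefore $\varepsilon$-separated. Lemma IV.1 gives $B(\varepsilon)=\Omega(1/\varepsilon)$.

*Step (2): the risk of a tail as seen by a head.* Let
$$\mathcal Z=\{z:\rho(y\mathbf 1,z)<0\text{ for some }y\in\mathbb R\}.$$
This set is nonempty, open, convex and invariant under positive scaling. For $z\in\mathcal Z$ define
$$F_z(Y)=\min\{s:\rho(Y-s\mathbf 1,z)\le0\}.$$
The function $s\mapsto\rho(Y-s\mathbf 1,z)$ is continuous, nonincreasing and negative for large $s$. Since $A$ is relevant, it tends to $+\infty$ as $s\to-\infty$. Thus $F_z(Y)$ is finite, and
$$\rho(Y-F_z(Y)\mathbf 1,z)=0,\qquad \rho(Y,z)\le0\iff F_z(Y)\le0. \tag{6}$$

The map $(Y,z)\mapsto F_z(Y)$ has a convex epigraph, so it is jointly convex and continuous on $\mathbb R^A\times\mathcal Z$. It is monotone in $Y$ and satisfies
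$$F_z(Y+s\mathbf 1)=F_z(Y)+s,\qquad F_{tz}(tY)=tF_z(Y)\quad(t>0).$$
In particular, each $F_z$ is $1$-Lipschitz.

*Step (3): two heads disagree.* We show that if $F_z-F_{z'}$ is constant for all $z,z'\in\mathcal Z$, then $\rho$ decomposes at $A$.

Under this assumption, $\rho_A:=F_z-F_z(0)$ does not depend on $z$. It is convex, monotone and translation-equivariant. It is also positively homogeneous, because
$$\rho_A(tY)=F_{tz}(tY)-F_{tz}(0)=t\rho_A(Y).$$

Now take arbitrary $Y,z$, and put $r_*=\inf_y\rho(y\mathbf 1,z)\in[-\infty,\infty)$. For $r>r_*$ we have $z-r\mathbf 1\in\mathcal Z$, so (6) gives
$$\rho(Y,z)\le r\iff \rho_A(Y)-r+F_{z-r\mathbf 1}(0)\le0 .$$
The right side is unchanged when $Y$ is replaced by $\rho_A(Y)\mathbf 1$. By monotonicity, both sides of (1) are at least $r_*$. No $r$ can lie strictly between them, so (1) holds.

From now on, assume that $\rho$ does not decompose at $A$. Choose $z(0),z(1)\in\mathcal Z$ such that $F_{z(0)}-F_{z(1)}$ is not constant, and set $z(\tau)=(1-\tau)z(0)+\tau z(1)$ for $\tau\in[0,1]$.

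*Step (4): many heads disagree.* A Lipschitz function whose gradient vanishes almost everywhere is constant. Hence there is a point $\bar Y$ at which $F_{z(0)}$ and $F_{z(1)}$ are differentiable with different gradients. Put $w=\bar Y+\frac12\nabla F_{z(0)}(\bar Y)$ and
$$G_\tau(Y)=F_{z(\tau)}(Y)+|Y-w|^2 .$$
Let $Y(\tau)$ be the unique minimizer of $G_\tau$, a proximal point in the sense of Moreau [18]. Strong convexity gives
$$G_\tau(Y)\ge G_\tau(Y(\tau))+|Y-Y(\tau)|^2. \tag{7}$$

The Lipschitz bound implies $|Y(\tau)-w|\le1/2$. Together with uniqueness and joint continuity, this makes $\tau\mapsto Y(\tau)$ continuous. The point $\bar Y$ minimizes $G_0$ but not $G_1$, so $a:=|Y(1)-Y(0)|>0$.

Fix $\delta\in(0,1)$. For each integer $0\le i\le a/\sqrt\delta$, choose $\tau_i$ with $|Y(\tau_i)-Y(0)|=i\sqrt\delta$. Define
$$X^i=Y(\tau_i)+|Y(\tau_i)-w|^2\,\mathbf 1,\qquad f_i=F_{z(\tau_i)}(X^i).$$
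Since $F_{z(\tau_i)}(X^j)=G_{\tau_i}(Y(\tau_j))$, inequality (7) yields
$$F_{z(\tau_i)}(X^j)\ge f_i+\delta\qquad(j\ne i). \tag{8}$$

*Step (5): the separated family.* For every $i$ and every $y\in\delta\mathbb Z\cap[0,1]$, take the triple
$$\big(-y,\ \ X^i+y\mathbf 1,\ \ z(\tau_i)+(f_i+y)\mathbf 1\big).$$
There are at least $a\delta^{-3/2}$ of them, and their entries are bounded independently of $\delta$. The risk of outcome $(j,y')$ combined with the third component of member $(i,y)$ is
$$f_i+y+\rho(W,z(\tau_i)),\qquad W=X^j+(y'-y-f_i)\mathbf 1 .$$

If $(j,y')=(i,y)$, then $F_{z(\tau_i)}(W)=0$, and the last term of this risk vanishes by (6). If $y'<y$, the objective cost is larger by at least $\delta$. In every other case, (8) and the spacing of the levels $y$ give $s:=F_{z(\tau_i)}(W)\ge\delta$. It remains to bound $\rho(W,z(\tau_i))$ from below in that case.

There are $y_0$ and $b>0$ with $\rho(y_0\mathbf 1,z(\tau))\le-b$ for $\tau=0,1$. By convexity the same holds for all $\tau\in[0,1]$. The vectors $W-s\mathbf 1$ are uniformly bounded, so $W-s\mathbf 1-L\mathbf 1\le y_0\mathbf 1$ for a constant $L>0$. The convex function
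$$\phi(t)=\rho(W-s\mathbf 1+t\mathbf 1,z(\tau_i))$$
therefore satisfies $\phi(0)=0$ and $\phi(-L)\le-b$. It follows that $\rho(W,z(\tau_i))=\phi(s)\ge b\delta/L$.

The family is thus $\frac12\min(1,b/L)\,\delta$-separated. Hence $M(\varepsilon)=\Omega(\varepsilon^{-3/2})$, and Lemma IV.1 completes the proof. ∎

### C. Two counting lemmas

Exact exponents require an upper and a lower estimate for $M$. The upper estimate uses Minty's change of variables [19], which was applied to related pairwise inequalities in optimal transport in [20].

**Lemma IV.3 (Upper count).** Fix $q\in[1,2]$, $L\ge1$ and a dimension $\ell$. Let $0<\varepsilon\le1$. Suppose that the vectors $u^i,v^i\in\mathbb R^\ell$ have norm at most $L$ and satisfy
$$\varepsilon\le L|u^i-u^j|^q-(u^i-u^j)\cdot(v^i-v^j)\qquad(i\ne j).$$
Then there are $O(\varepsilon^{-\ell/q})$ indices.

*Proof.* Set $\delta=(\varepsilon/(4L))^{1/q}$ and $K=L\delta^{q-2}\ge1$, so that $K\delta^2=\varepsilon/4$. Considering $t\le\delta$ and $t\ge\delta$ separately gives $Lt^q\le Kt^2+\varepsilon/4$ for $t\ge0$.

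Put $w^i=2u^i-v^i/K$, and write $\Delta$ for the difference between two distinct indices. Then
$$\tfrac34\varepsilon\le K\big(\Delta u\cdot\Delta w-|\Delta u|^2\big)\le\tfrac14K|\Delta w|^2 .$$
The points $w^i$ are therefore more than $\delta$ apart. They lie in a ball of radius $3L$, so there are $O(\delta^{-\ell})$ of them. ∎

**Lemma IV.4 (Lower count).** Fix $q\in[1,2]$, an $(\ell+1)$-dimensional subspace of $\mathbb R^A$ containing $\mathbf 1$, and a ball $\mathcal K$ in that subspace. Suppose that for each small $\varepsilon$ there are continuous functions $c(\cdot)$ and $z(\cdot)$ on $\mathcal K$, bounded uniformly in $\varepsilon$, with the following properties.

1. Along the direction $\mathbf 1$, the function $c$ decreases at a rate bounded below by a positive constant.
2. If $(c(Y'),Y')$ $\varepsilon$-serves $(c(Y),Y,z(Y))$, then $|Y'-Y|=O(\varepsilon^{1/q})$ and $|c(Y')-c(Y)|=O(\varepsilon)$.

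Then $M(\varepsilon)=\Omega(\varepsilon^{-1-\ell/q})$.

*Proof.* The two estimates in property 2 are symmetric in $Y$ and $Y'$. For fixed $Y$, the set of $Y'$ satisfying them meets each line parallel to $\mathbf 1$ in length $O(\varepsilon)$. Its volume is therefore $O(\varepsilon^{1+\ell/q})$. Choose points of $\mathcal K$ successively, deleting this set after each choice. We obtain a separated family of the required size. ∎

### D. Exact exponents

In this subsection, $q=\min(p,2)$.

**Lemma IV.5 (Upper bounds).** If $m\ge2$, both measures of Example II.2 satisfy $M(\varepsilon)=O(\varepsilon^{-1-(m-1)/q})$. The mean-semideviation also satisfies $M(\varepsilon)=O(\varepsilon^{-1-2/q})$.

*Proof. Step (1): reduction to one scale.* Write $\operatorname{osc}Z=\max Z-\min Z$. Call vectors $Z^i=(Y^i,z^i)\in[-2,2]^\Omega$ a *normalized $\varepsilon$-family* if $\operatorname{osc}Z^i\in[1/2,1]$ and
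$$\rho(Y^j,z^i)>\rho(Z^i)+\varepsilon\qquad(i\ne j). \tag{9}$$
We claim that if such families have size $O(\varepsilon^{-\gamma})$ for $0<\varepsilon\le1$, where $\gamma>0$, then $M(\varepsilon)=O(\varepsilon^{-1-\gamma})$.

Split an $\varepsilon$-separated family into $O(1/\varepsilon)$ groups, within each of which the objective costs differ by at most $\varepsilon$. Inequality (9) holds inside a group. In particular, $Y^j\le Y^i+\varepsilon\mathbf 1$ is impossible there for $i\ne j$. Consequently, at most one member of the group has $\operatorname{osc}Z^i\le\varepsilon$, and the intervals $[\min Y^i,\max Y^i]$ meet pairwise.

Sort the other members into classes with $\operatorname{osc}Z^i\in(\sigma/2,\sigma]$, where $\sigma\in\{2,1,\frac12,\dots\}$ and $\sigma>\varepsilon$. In a given class, let $t$ be a coordinate of one of the $Y^i$. All coordinates in the class are within $2\sigma$ of $t$. Thus the vectors $(Z^i-t\mathbf 1)/\sigma$ form a normalized $(\varepsilon/\sigma)$-family. Summing $O((\sigma/\varepsilon)^\gamma)$ over $\sigma$ proves the claim.

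Now fix a normalized family. By compactness, the numbers $D_i=D(Z^i)$ lie between two positive constants. We use two elementary inequalities:
$$D(Z)-D_i\le\frac{D(Z)^p-D_i^p}{pD_i^{p-1}},\qquad (x')_+^p\le x_+^p+\varphi(x)(x'-x)+C|x'-x|^q. \tag{10}$$
The second holds for $x,x'$ in any fixed bounded interval, with $\varphi(x)=px^{p-1}$ for $x>0$ and $\varphi(x)=0$ otherwise. The constant $C$ may change from line to line.

*Step (2): the first bound.* For $p=1$ this is part of Lemma IV.1, so let $p>1$. By (10), there are uniformly bounded vectors $g^i$ with
$$\rho(Y,z^i)-\rho(Z^i)\le g^i\cdot(Y-Y^i)+C|Y-Y^i|^q\qquad(Y\in[-3,3]^A).$$
Taking $Y=Y^i+s\mathbf 1$, letting $s\downarrow0$ and using (2), we get $g^i\cdot\mathbf 1\ge\kappa$. Put $\hat g^i=g^i/(g^i\cdot\mathbf 1)$.

Now take $Y=Y^j$, divide by $g^i\cdot\mathbf 1$, and add the inequality with $i$ and $j$ exchanged. By (9),
$$\varepsilon/C\le C|Y^i-Y^j|^q-(Y^i-Y^j)\cdot(\hat g^i-\hat g^j).$$
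Let $u^i$ and $v^i$ be the orthogonal projections of $Y^i$ and $\hat g^i$ onto $\mathbf 1^\perp$. The inner product is unchanged by this projection, because $\hat g^i-\hat g^j\perp\mathbf 1$. The vector $Y^i-Y^j$ has coordinates of both signs, so $|Y^i-Y^j|\le C|u^i-u^j|$. Lemma IV.3 applies with $\ell=m-1$.

*Step (3): the second bound.* For the mean-semideviation define
$$\mu_i=\sum_{\omega\in A}P(\omega)Y^i_\omega,\qquad \nu_i=\sum_{\omega\notin A}P(\omega)z^i_\omega,\qquad t_i=\mu_i+\nu_i,\qquad \kappa_i=pD_i^{p-1}/\lambda,$$
and
$$S_i=\sum_{\omega\in A}P(\omega)(Y^i_\omega-t_i)_+^p,\qquad a_i=-\sum_{\omega\in A}P(\omega)\varphi(Y^i_\omega-t_i),$$
$$b_i=\kappa_i-\sum_{\omega\notin A}P(\omega)\varphi(z^i_\omega-t_i).$$

The mean of $(Y^j,z^i)$ equals both $t_j+(\nu_i-\nu_j)$ and $t_i+(\mu_j-\mu_i)$. Apply (10), using the first expression on $A$ and the second outside $A$. With $u^i=(\mu_i,\nu_i)$, this gives
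$$\kappa_i\big(\rho(Y^j,z^i)-\rho(Z^i)\big)\le S_j-S_i+a_j(\nu_i-\nu_j)+b_i(\mu_j-\mu_i)+C|u^i-u^j|^q .$$
Adding the inequality with $i$ and $j$ exchanged cancels $S_i$ and $S_j$. With $v^i=(b_i,a_i)$, we obtain
$$\varepsilon/C\le C|u^i-u^j|^q-(u^i-u^j)\cdot(v^i-v^j).$$
Lemma IV.3 applies with $\ell=2$. ∎

**Theorem IV.6 (Static mean-semideviation).** Let $\rho$ be the mean-semideviation with $p\in[1,\infty)$ and $0<\lambda<1$. Assume $m\ge2$ and $n-m\ge2$, and set
$$\beta=1+\frac{\min(m-1,2)}{\min(p,2)}.$$
Then $B(\varepsilon)=\Omega(\varepsilon^{-\beta})$ and $B(\varepsilon)=O(\varepsilon^{-\beta}\log^2(1/\varepsilon))$.

*Proof.* Lemmas IV.1 and IV.5 give the upper bound. For the lower bound we verify Lemma IV.4 with $\ell=\min(m-1,2)$. Put $\delta=\varepsilon^{1/q}$.

*Step (1): tails and heads.* Partition $A$ into blocks $A_0,A_1,A_2$ and its complement into blocks $A_3,A_4$. All blocks are nonempty, except that $A_0$ is omitted if $m=2$. Let $P_l=P(A_l)$. We use only vectors that are constant on blocks, and index their values by the block.

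Let $\theta=0$ if $p<2$, and $\theta=\lambda P_2^{1/p}/2$ if $p\ge2$. On $\mathbb R^3$ put
$$\|x\|=\Big(\sum_{l=1}^3P_l|x_l|^p\Big)^{1/p},\qquad e=(\theta,1,\theta).$$
Note that $\theta<1$ and $\lambda\|e\|>\theta$.

Each $Y$ determines $t$ and $\sigma$ through $Y_1=t+\theta\sigma$ and $Y_2=t+\sigma$. Let $\mathcal K$ be a small ball about the point with $t=0$, $\sigma=1$ and $Y_0=-P_2/2$. Define $z(Y)$ by setting $z_3=t+\theta\sigma$ and choosing $z_4$ so that $(Y,z(Y))$ has mean $t$.

At the center of $\mathcal K$ we have $Y_0<t$ and $z_4<t$. These inequalities persist on $\mathcal K$ if the ball is small. Therefore
$$\rho(Y,z(Y))=t+\lambda\sigma\|e\|.$$

*Step (2): a growth estimate.* Put $s(x)=|x_1-\theta x_2|+|x_3-\theta x_2|$. We claim that, on a fixed neighborhood of $e$,
$$\|x_+\|\ge\xi\cdot x+\gamma\big(\delta^{q-1}s(x)-4\varepsilon\big), \tag{11}$$
where $\gamma\in(0,1]$ is a constant and $\xi\in[0,1]^3$ satisfies $\xi\cdot e=\|e\|$. The vector $\xi$ may depend on $\varepsilon$.

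If $p<2$, the mean value theorem for the $p$th root gives
$$\|x_+\|\ge P_2^{1/p}x_2+2\gamma\big((x_1)_+^p+(x_3)_+^p\big).$$
For real $y$ we have $2y_+^p\ge\delta^{p-1}(y+|y|)-2\delta^p$. This proves (11) with $\xi=(\gamma\delta^{p-1},P_2^{1/p},\gamma\delta^{p-1})$.

If $p\ge2$, let $\xi$ be the gradient of the norm at $e$. Then $\xi\cdot e=\|e\|$ and $0\le\xi_l\le P_l^{1/p}$. The Hessian at $e$, evaluated on a direction $h$, is a positive multiple of
$$\sum_lP_le_l^{p-2}h_l^2-\Big(\sum_lP_le_l^{p-1}h_l\Big)^2\Big/\|e\|^p .$$
By Cauchy–Schwarz, this is positive unless $h$ is a multiple of $e$. Taylor's theorem on the plane $x_2=1$, together with homogeneity, gives $\|x\|\ge\xi\cdot x+\gamma s(x)^2$ near $e$. Since $s^2\ge\delta s-\delta^2$, inequality (11) follows.

*Step (3): separation.* For $\Delta=Y'-Y$, define
$$\eta=\sum_{\omega\in A}P(\omega)\Delta_\omega,\qquad \zeta=(\Delta_1-\eta,\ \Delta_2-\eta,\ -\eta),\qquad \Lambda(\Delta)=\eta+\lambda\,\xi\cdot\zeta .$$
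The linear form $\Lambda$ has bounded coefficients that do not depend on $Y$, and $\Lambda(\mathbf 1)\ge(1-\lambda)P(A)$. Thus $c(Y)=-\Lambda(Y)$ has property 1 of Lemma IV.4.

The vector $(Y',z(Y))$ has mean $t+\eta$. Its centered values on blocks $1,2,3$ form the vector $x=\sigma e+\zeta$, which is close to $e$ when $\mathcal K$ is small. By (11),
$$\rho(Y',z(Y))-\rho(Y,z(Y))\ge\Lambda(\Delta)+\lambda\gamma\big(\delta^{q-1}s(x)-4\varepsilon\big).$$

Suppose that $Y'$ $\varepsilon$-serves $Y$. Then $\Lambda(\Delta)\ge-\varepsilon$, and the left side above is at most $\varepsilon$. Hence $|\Lambda(\Delta)|=O(\varepsilon)$ and $s(x)=O(\delta)$.

The last estimate means that $\zeta=\zeta_2e+O(\delta)$. In particular, $\eta=-\theta\zeta_2+O(\delta)$, so
$$\Lambda(\Delta)=(\lambda\|e\|-\theta)\zeta_2+O(\delta).$$
Since $\varepsilon\le\delta$, it follows that $\zeta_2=O(\delta)$. Then $\eta$, $\Delta_1$ and $\Delta_2$ are $O(\delta)$. If $A_0$ is present, so is $P_0\Delta_0=\eta-P_1\Delta_1-P_2\Delta_2$. This is property 2, and Lemmas IV.4 and IV.1 give the lower bound. ∎

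**Theorem IV.7 (All exponents).** Fix a tree and a node $A$ with $2\le m\le n/2$. A number $\beta$ is the exponent at $A$ of some coherent risk measure for which $A$ is relevant if and only if
$$\beta\in\{1\}\cup[3/2,\,m].$$

*Proof.* Necessity follows from Theorem IV.2 and Lemma IV.1. The mean has exponent $1$. We construct the other values in two steps.

*Step (1): the mean-difference measure.* Let $n=2m$ and $1\le p<2$. We show that the measure of Example II.2(b) satisfies
$$M(\varepsilon)=\Theta(\varepsilon^{-1-(m-1)/p}). \tag{12}$$
The upper bound is Lemma IV.5.

For the lower bound, identify both $A$ and its complement with $\{1,\dots,m\}$. Let $\mathcal K$ be a small ball about $(1,2,\dots,m)$, and put $\psi(y)=|y|^p$. For $Y,Y'\in\mathcal K$, expanding the definition of $D$ gives
$$
\begin{aligned}
&D(Y',Y)^p-\tfrac12D(Y',Y')^p-\tfrac12D(Y,Y)^p\\
&\quad=\frac1{2n^2}\sum_{a,b}\big[\psi(Y'_a-Y_b)+\psi(Y_a-Y'_b)-\psi(Y'_a-Y'_b)-\psi(Y_a-Y_b)\big].
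\end{aligned}
$$
This expression is a multiple of the energy distance [21].

A term with $a=b$ equals $2|Y'_a-Y_a|^p$. A term with $a\ne b$ is a mixed second difference of a smooth function, so it is $O(|Y'-Y|^2)$. Since $p<2$, the sum is at least a positive multiple of $|Y'-Y|^p$ when $\mathcal K$ is small.

Take $p$th roots, using boundedness on $\mathcal K$ and the fact that the $p$th power mean dominates the arithmetic mean. For some $\gamma>0$ we obtain
$$\rho(Y',Y)\ge\tfrac12\rho(Y',Y')+\tfrac12\rho(Y,Y)+\gamma|Y'-Y|^p .$$
Set $z(Y)=Y$ and $c(Y)=-\frac12\rho(Y,Y)$. Then $c$ decreases at rate $1/2$ along $\mathbf 1$, and
$$\rho(Y',z(Y))-\rho(Y,z(Y))\ge c(Y)-c(Y')+\gamma|Y'-Y|^p .$$
If $Y'$ $\varepsilon$-serves $Y$, this forces $|c(Y')-c(Y)|\le\varepsilon$ and $\gamma|Y'-Y|^p\le2\varepsilon$. Lemma IV.4, with $\ell=m-1$, proves (12).

*Step (2): choice of parameters.* Return to the given tree and node. For $\beta\in(3/2,m]$, put $\ell=\lceil\beta-1\rceil$ and $p=\ell/(\beta-1)$. Then $1\le\ell\le m-1$ and $1\le p<2$.

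Select $\ell+1$ scenarios in $A$ and $\ell+1$ outside it. Apply the mean-difference measure to these coordinates with equal weights, ignoring the others. The node $A$ is relevant for this measure, and ignored coordinates do not affect $M$. By (12) and Lemma IV.1, the exponent is $1+\ell/p=\beta$.

For $\beta=3/2$, apply the mean-semideviation with $p=2$ in the same way to two scenarios in $A$ and two outside it. The estimates of $M$ in the proof of Theorem IV.6 give the claim. ∎

## V. Discussion

We now state what the gap theorem implies for threshold recursions, comment on computation, and give an example.

### A. A converse to the threshold recursion

One might hope to retain the form of the value function in [1] while giving the threshold a different meaning. The following definition allows any meaning, provided that small errors in the value function cause small errors in the control problem.

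A *stable threshold value function* at a node assigns to each tail a nonincreasing function $V_T:\mathbb R\to[-1,1]\cup\{\infty\}$. We require a bounded interval $I$ and constants $L>0$ and $\alpha>2/3$ such that, for $0<\delta<1$, the inequalities
$$V_{T'}(r+\delta)\le V_T(r)+\delta,\qquad V_T(r+\delta)\le V_{T'}(r)+\delta\qquad(r\in I)$$
imply that $T$ and $T'$ are $L\delta^\alpha$-equivalent.

**Corollary V.1 (Necessity of time consistency).** A coherent risk measure on a finite scenario tree admits a stable threshold value function at every nonterminal node if and only if it is time-consistent.

*Proof.* If $\rho$ is time-consistent, use (5) with $I=[-1,1]$ and $L=\alpha=1$.

Conversely, round $V_T$ on a grid of step $\delta$ covering $I$, as in Step (1) of the proof of Theorem IV.2. This gives $B(L\delta^\alpha)=O(1/\delta)$, so $B(\varepsilon)=o(\varepsilon^{-3/2})$. By Theorem IV.2, $\rho$ decomposes at every relevant nonterminal node. It decomposes trivially at all other nodes. ∎

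### B. Computational issues

The lower bounds apply to tables, adaptive grids, parametric approximations and lists of retained policies alike, since each is a bit string computed from the tail. They concern a single backward pass. A method that returns to the tail after examining the head is outside their scope.

The hard tails have control sets that grow as $\varepsilon$ decreases. This is unavoidable on a fixed tree, because a bounded number of outcomes can be listed with $O(\log(1/\varepsilon))$ bits.

The upper bounds also concern information. The greedy selection in Lemma IV.1 starts from the full list of outcomes, and we make no claim that it is efficient on large trees.

### C. A maintenance example

Consider a machine exposed to a fair binary shock in each of two periods. After one of the two possible first shocks, the operator chooses between maintenance plans with constraint costs $Y=(\frac1{10},\frac1{10})$ and $Y'=(-1,1)$. Let $\rho$ be the static mean-semideviation with $p=1$ and $\lambda=1/2$.

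With $s=0$ and $z=(0,0)$, the plans have total risks $1/16$ and $1/8$. With $s=1$ and $z=(-1,-1)$, their risks are $5/16$ and $1/4$. The ranking depends on the head, so (1) fails. By Theorem IV.2, this one reversal already implies that general sets of plans need $\Omega(\varepsilon^{-3/2})$ bits.

For $N\ge2$ fair binary shocks, our results give the following exact exponents at a node of the first stage.

| Risk constraint | $N=2$ | $N\ge3$ |
|---|---|---|
| Nested mean-semideviation, as in [1] | $1$ | $1$ |
| Static mean-semideviation, $p\ge2$ | $3/2$ | $2$ |
| Static mean-semideviation, $1\le p<2$ | $1+1/p$ | $1+2/p$ |
| Static mean-difference, $1\le p<2$ | $1+1/p$ | $1+(2^{N-1}-1)/p$ |

The weights $\lambda$ are those of Example II.2.

## VI. Conclusions

On a finite scenario tree, with deterministic policies and bounded costs, the threshold value function of Chow and Pavone has the optimal order of size for time-consistent constraints at every relevant nonterminal node. For any other coherent risk measure, some node requires more bits by a factor of at least order $\varepsilon^{-1/2}$. The exponent in this separation is attained by the static mean-semideviation of order two on four scenarios.

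Several questions remain. First, we do not know whether the factor $\log^2(1/\varepsilon)$ in the upper bounds can be removed. Second, our constants depend on the tree, and bounds that are uniform over scenario probabilities would be useful for rare-event models. Finally, convex control sets restrict the possible sets of outcomes, and their exponents call for a separate classification.
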